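\documentclass[9pt,technote,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{\bf Problem}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\title{\LARGE\bf A Short Proof of the Explicit Reference Governor Theorem, with Two Corrections to Its Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the safety and convergence theorem of Garone and Nicotra for the Explicit Reference Governor. The setting is theirs: a pre-compensated nonlinear system with a radially unbounded, possibly non-strict, Lyapunov function. Safety follows from a linear differential inequality, and convergence from the finite length of the path of the applied reference. Neither step needs the governor law to be continuous. The theorem is false as printed in the 2014 preprint, and it is proved here under two conditions on which the original proof already relies. Initially, the Lyapunov threshold must exceed both the Lyapunov function and the safety margin. For convergence to the stated limit, the threshold must also exceed the margin on the way to that limit. If the feedforward term is locally bounded, the second condition is necessary, and generalized solutions exist for all times.
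\end{abstract}

\section{Introduction}
A controller that stabilizes a plant may still drive it out of its operating limits during a large transient. One remedy is to redesign the loop, typically with predictive control. Another is to keep the loop and filter its reference, which is what reference governors do \cite{survey}.

Gilbert and Kolmanovsky \cite{GK} built such filters from level sets of a Lyapunov function. The Explicit Reference Governor (E-RG) of Garone and Nicotra \cite{GN} removes the online optimization by moving the reference at a speed set by the gap $\Delta$ between a threshold and the Lyapunov function. Theorem~1 of \cite{GN} asserts that the applied reference is continuous, that the constraints hold, and that the reference converges. Its proof combines a Lipschitz analysis of the closed loop, a tangency argument at $\Delta=0$, a second Lyapunov function, and a study of three ways in which the reference can stop. The journal version is \cite{GNtac}, and the general framework is presented in \cite{NG}. The full texts of these two were not available for comparison, so all remarks on the original statement and proof concern \cite{GN}.

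Later arguments treat other update laws. In \cite[Prop.~3]{NLK}, convergence is reduced to the divergence of $\int\Delta\,dt$. That divergence is attributed to the stability of the inner loop, and the passage from a constant to a moving reference is left implicit. Freire and Nicotra \cite{FN} show that margins such as $\Delta$ are control barrier functions. Nakano, Garone and Notomista \cite{NGN} impose a barrier inequality by design. They obtain convergence from a composite Lyapunov function and LaSalle's principle, assuming that the Lyapunov derivative is bounded above by a negative definite quadratic form.

This note treats the law of \cite{GN} unchanged, including its feedforward and switching terms, under the corrected hypotheses (\ref{init}) and (\ref{path}) below. The proof rests on two estimates. The first, $\dot\Delta\ge-C\Delta$, shows that the boundary $\Delta=0$ is never reached. The second bounds the integral of the feedback part of the speed by the length of a segment. No regularity of the closed loop, second Lyapunov function, invariance principle or list of stopping cases is needed, and strict and non-strict Lyapunov functions are handled together.

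The individual tools are known. The first estimate is the usual barrier inequality \cite{Ames}. Integrating the margin is the idea of \cite{NLK} recalled above. Passing to the trajectory through a limit point comes from the integral invariance principle of Byrnes and Martin \cite{BM}; see also \cite{Sontag} on converging inputs. None of these results is invoked, since each step takes a few lines to prove directly.

\section{System Description and Problem Statement}
Consider the pre-compensated system and the constraints
\begin{gather}
\dot x=f(x,g),\qquad x\in\R^n,\ g\in\R^m,\label{sys}\\
c_i(x,x_g)\ge0,\qquad i=1,\dots,n_c.\label{con}
\end{gather}
The map $f$ is locally Lipschitz. Each constant reference $g$ has a Globally Asymptotically Stable (GAS) equilibrium $x_g$, of class $C^1$ in $g$. Below, functions of $x_g$ are written as functions of $g$.

Stability is certified by a Lyapunov function in the usual sense. That is, $V(x,g)\ge0$ is $C^1$ and, for each $g$, it vanishes at $x_g$, is radially unbounded in $x$, and satisfies
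\begin{equation}\label{lyap}
\nabla_xV\cdot f\le0.
\end{equation}
The constraints enter only through $C^1$ thresholds $\Gamma_i$ such that
\begin{equation}\label{thr}
V(x,g)\le\Gamma_i(g)\ \Rightarrow\ c_i(x,x_g)\ge0.
\end{equation}
Define
\[
\Gamma=\min_i\Gamma_i,\qquad \I=\{i:\Gamma_i=\Gamma\},\qquad \Delta=\Gamma-V,
\]
and call the indices in $\I$ \emph{active}. The desired reference $r(t)$ is piecewise continuous, with one-sided limits and finitely many jumps on each bounded interval.

\begin{problem}
Show that the E-RG keeps $\Delta\ge0$, and hence enforces (\ref{con}), and determine the limit of $g(t)$ when $r$ is constant.
\end{problem}

\section{The Lyapunov-based Governor and Its Properties}
Fix $\kappa,\epsilon_1,\epsilon_2>0$. Let $\hat\rho=(r-g)/\|r-g\|$, with $\hat\rho=0$ if $g=r$, and let $s_i=\nabla\Gamma_i\cdot\hat\rho$ be the \emph{slope} of the $i$-th threshold. The E-RG of \cite{GN} is
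\begin{equation}\label{law}
\dot g=\gamma\hat\rho,\qquad \gamma=(\nu+\kappa\Delta)\,\sigma\,l,
\end{equation}
with the following terms.
\begin{enumerate}
\item The smoothing term is $\sigma=\min(1,\|r-g\|/\epsilon_1)$.
\item The limiting term is $l=l_0$ if some active slope is negative, and $l=1$ otherwise, where
\[
l_0(g)=\min\bigl(1,(\Gamma(g)-\epsilon_2)/\epsilon_2\bigr).
\]
\item The feedforward term $\nu(x,g,r)\ge0$ is any finite function such that $D_i(\mu)\ge0$ for all $i\in\I$ and $\mu\in[0,\nu]$. Here
\[
D_i(\mu)=-\nabla_xV\cdot f+\mu\,\nabla_g(\Gamma_i-V)\cdot\hat\rho
\]
is the rate of change of $\Gamma_i-V$ when $\dot g=\mu\hat\rho$.
\end{enumerate}
The proof uses only two consequences of the definitions of $\nu$ and $l$:
\begin{itemize}
\item[(P1)] $\nu\ge0$, and $D_i\ge0$ on $[0,\nu]$ for some $i\in\I$;
\item[(P2)] $l_0\le l\le1$, with $l=l_0$ if all active slopes are negative and $l=1$ if all are positive.
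\end{itemize}

A \emph{solution} is a locally absolutely continuous pair $(x,g)$ that satisfies (\ref{sys}) and (\ref{law}) almost everywhere on an interval starting at $t=0$. Existence is addressed in Section~\ref{sec:exist}.

For a constant reference $\bar r$, let $r^*$ be the point closest to $\bar r$ among the points of the segment $[g(0),\bar r]$ where $\Gamma\ge\epsilon_2$. Thus $r^*=\bar r$ if $\Gamma(\bar r)\ge\epsilon_2$. Otherwise $r^*$ is the best admissible approximation of $\bar r$ on the segment.

\begin{theorem}\label{thm}
Under the assumptions of Section~II, suppose that
\begin{equation}\label{init}
V(x(0),g(0))<\Gamma(g(0)),\qquad \Gamma(g(0))>\epsilon_2.
\end{equation}
Then every solution has the following properties.
\begin{itemize}
\item[a)] $g$ is continuous, and $(x,g)$ is bounded on bounded time intervals.
\item[b)] $\Delta>0$ and $\Gamma\ge\epsilon_2$ at all times. In particular, (\ref{con}) always holds.
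\item[c)] If $r\equiv\bar r$ and the solution is defined on $[0,\infty)$, then $g(t)$ tends to a point $g_\infty\in[g(0),r^*]$ with $g_\infty=\bar r$ or $\Gamma(g_\infty)=\epsilon_2$. In particular, $g(t)\to r^*$ provided that
\begin{equation}\label{path}
\Gamma>\epsilon_2\quad\text{on the half-open segment }[g(0),r^*).
\end{equation}
\end{itemize}
\end{theorem}

\noindent{\it Proof:}
Along a solution, $\Gamma$ and $\Delta$ are locally absolutely continuous. The function $\Gamma_i-\Gamma\ge0$ attains its minimum whenever $i$ is active. Hence, for almost every $t$,
\begin{equation}\label{rates}
\dot\Gamma=\gamma s_i,\qquad\dot\Delta=D_i(\gamma)\qquad\text{for all }i\in\I.
\end{equation}

\smallskip
\noindent{\it Part b).}
Let $T>0$ be a time in the domain of the solution such that $\Delta>0$ on $[0,T)$, and work on that interval. If $\Gamma<\epsilon_2$ and $\dot\Gamma\neq0$, then by (\ref{rates}) the active slopes share one value $s\ne0$. Since $l_0<0$, (P2) gives $ls>0$, so $\dot\Gamma=(\nu+\kappa\Delta)\sigma ls\ge0$. Thus $\Gamma$ cannot decrease while it is below $\epsilon_2$, and therefore $\Gamma\ge\epsilon_2$ on $[0,T)$.

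It follows that $0\le l\le1$ and $\nu\sigma l\in[0,\nu]$. For the index $i$ of (P1),
\begin{equation}\label{key1}
\dot\Delta=D_i(\nu\sigma l)+\kappa\sigma l\Delta\,\nabla_g(\Gamma_i-V)\cdot\hat\rho\ \ge\ -C\Delta,
\end{equation}
where $C$ is the maximum of the continuous function $\kappa\max_j\|\nabla_g(\Gamma_j-V)\|$ over $[0,T]$. Hence $\Delta(T)\ge e^{-CT}\Delta(0)>0$. So $\Delta$ has no first zero, which proves b). It also shows that $\gamma\ge0$.

\smallskip
\noindent{\it Part a).}
Solutions are continuous by definition. On a bounded time interval, let $R$ bound $\|g(0)\|$ and $\|r(t)\|$. Since $g$ moves towards $r$, its norm cannot increase while it exceeds $R$. The solution thus stays in the closed set
\[
K=\{(x,g):\|g\|\le R,\ \Delta(x,g)\ge0\}.
\]
To see that $K$ is bounded, fix $\bar g$ and take a sphere $S$ centered at $x_{\bar g}$ on which $\Delta(\cdot,\bar g)<0$. For $g$ near $\bar g$, the sphere still encloses $x_g$ and $\Delta(\cdot,g)<0$ on it. With such a $g$ held constant, a trajectory starting in $\{\Delta\ge0\}$ stays there by (\ref{lyap}) and tends to $x_g$. It never meets $S$, so it starts inside $S$. Finitely many such neighborhoods cover the ball $\|g\|\le R$, so $K$ is compact.

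\smallskip
\noindent{\it Part c).}
Now a single set $K$ contains the whole solution. Since $\gamma\ge0$, the reference moves monotonically along $[g(0),\bar r]$. It therefore has a limit $g_\infty$, which lies in $[g(0),r^*]$ by b). The function
\[
w(x,g)=\kappa\,\Delta(x,g)\,\sigma(g)\,l_0(g)
\]
is continuous, and $0\le w\le\gamma$ along the solution. Hence
\begin{equation}\label{key2}
\int_t^\infty w\ \le\ \int_t^\infty\gamma\ =\ \|g(t)-g_\infty\|.
\end{equation}
Choose $t_k\to\infty$ such that $x(t_k)$ converges, say to $\xi$. Let $y$ solve $\dot y=f(y,g_\infty)$ with $y(0)=\xi$. By (\ref{lyap}), $(y,g_\infty)$ stays in $K$. If $L$ is a Lipschitz constant of $f$ on $K$, Gronwall's inequality gives, for each $\tau\ge0$,
\[
\|x(t_k+\tau)-y(\tau)\|\le e^{L\tau}\bigl(\|x(t_k)-\xi\|+\|g(t_k)-g_\infty\|\bigr)\to0.
\]
Fatou's lemma, applied to (\ref{key2}) at $t=t_k$, then yields
\[
\int_0^\infty w(y(\tau),g_\infty)\,d\tau=0.
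\]
By GAS, the integrand tends to $\kappa\,\Gamma(g_\infty)\sigma(g_\infty)l_0(g_\infty)$, so this number is zero. As $\Gamma(g_\infty)\ge\epsilon_2$, either $g_\infty=\bar r$ or $\Gamma(g_\infty)=\epsilon_2$. Under (\ref{path}), neither is possible on $[g(0),r^*)$, so $g_\infty=r^*$. \hfill$\square$

\begin{remark}\label{rem}
The hypotheses differ from those printed in \cite{GN} in two places.

First, the printed initial condition is $V<\Gamma+\epsilon_2$, apparently a sign error for $V+\epsilon_2<\Gamma$. The latter implies (\ref{init}), and both inequalities in (\ref{init}) are used in the original proof.

Second, the original proof identifies the stopping point with $r^*$ by appealing to the convexity of the constraints. What that step needs is (\ref{path}). This does not follow from convexity, because (\ref{thr}) remains true when a threshold is lowered arbitrarily.

Section~\ref{sec:ex} gives a counterexample to the printed statement on each point.
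\end{remark}

\section{Existence of Solutions}\label{sec:exist}
Write the closed loop as $\dot z=F(z,r(t))$ with $z=(x,g)$. If $F$ is locally Lipschitz, as asserted in \cite{GN}, part a) gives a unique solution on $[0,\infty)$ and nothing more is needed. In general, however, $l$ jumps where the smallest active slope changes sign and $\Gamma<2\epsilon_2$.

The standard remedy is Krasovskii's regularization \cite{Hajek}. Let $\bar F(z,r)$ be the convex hull of all limits of $F(z_k,r_k)$ with $(z_k,r_k)\to(z,r)$. A \emph{generalized solution} is a locally absolutely continuous function with $\dot z\in\bar F(z,r(t))$ almost everywhere. Every solution is a generalized solution, and the two notions agree where $F$ is continuous.

The following classical fact is used \cite[\S7]{Filippov}. Suppose that the right-hand side of a differential inclusion is upper semicontinuous in $(t,z)$, with nonempty compact convex values. Then a solution starts from every initial point, and it can be continued as long as it stays in a compact set.

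\begin{proposition}\label{prop:exist}
Under the hypotheses of Theorem~\ref{thm}, let $\nu$ be locally bounded. Then generalized solutions exist, each extends to $[0,\infty)$, and each satisfies a)--c).
\end{proposition}

\noindent{\it Proof:}
Where $g=r$, the factor $\sigma$ makes $F$ continuous. At any other point, only $\nu$ and $l$ can be discontinuous. Let $N$ and $M$ be the smallest intervals containing their respective limit values at that point. The image of $N\times M$ under $(\nu,l)\mapsto(\nu+\kappa\Delta)\sigma l$ is an interval. Hence every velocity in $\bar F$ has the form (\ref{sys}), (\ref{law}) for some $(\nu,l)\in N\times M$.

An index that is active sufficiently near the point is active at the point, and the slopes are continuous. So every $l\in M$ satisfies (P2). Next, approach the point by a sequence along which $\nu\to\max N$ and one fixed index $i$ is active. In the limit, $i\in\I$ and $D_i(\max N)\ge0$. Since $D_i$ is affine and $D_i(0)\ge0$, every $\nu\in N$ satisfies (P1). The proof of Theorem~\ref{thm} therefore applies unchanged.

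Since $F$ is locally bounded, $\bar F$ is upper semicontinuous with nonempty compact convex values. The quoted fact applies between consecutive jumps of $r$, and a) rules out a finite escape time. \hfill$\square$

\section{The Path Condition / Polytopic Constraints}
The next proposition shows that, for a locally bounded feedforward term, (\ref{path}) excludes no case in which the convergence claimed in \cite{GN} takes place.

\begin{proposition}
Under the hypotheses of Proposition~\ref{prop:exist}, let $r\equiv\bar r$. If $g(t)\to r^*$ along some generalized solution, then (\ref{path}) holds.
\end{proposition}

\noindent{\it Proof:}
Since $\gamma\ge0$, (\ref{rates}) and (P2) show that $\dot\Gamma<0$ forces $l=l_0\le(\Gamma-\epsilon_2)/\epsilon_2$. On each bounded time interval this gives $\dot\Gamma\ge-C'(\Gamma-\epsilon_2)$ for some constant $C'$. So $\Gamma(g(t))>\epsilon_2$ for all $t$, and $g(t)$ visits every point of $[g(0),r^*)$. \hfill$\square$

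\medskip
Now consider the polytopic constraints $c_{xi}^Tx+c_{gi}^Tx_g+d_i\ge0$ with $c_{xi}\ne0$, and suppose that $V\ge(x-x_g)^TP(x-x_g)$ with $P>0$. The thresholds of \cite{GN} are
\begin{equation}\label{poly}
\Gamma_i(g)=\frac{a_i(g)\,|a_i(g)|}{c_{xi}^TP^{-1}c_{xi}},\qquad a_i(g)=(c_{xi}+c_{gi})^Tx_g+d_i.
\end{equation}
Where $a_i<0$, any negative value is allowed in \cite{GN}; the choice made here is $C^1$.

\begin{proposition}
If the thresholds are (\ref{poly}) and $x_g$ is affine in $g$, then (\ref{init}) implies (\ref{path}) for every $\bar r$.
\end{proposition}

\noindent{\it Proof:}
The affine function $a_i(g)-(\epsilon_2\,c_{xi}^TP^{-1}c_{xi})^{1/2}$ has the sign of $\Gamma_i(g)-\epsilon_2$. It is positive at $g(0)$ and nonnegative at $r^*$, hence positive on $[g(0),r^*)$. \hfill$\square$

\medskip
This covers both specializations in \cite{GN}: linear systems $\dot x=Ax+Bg$, where $x_g=-A^{-1}Bg$, and robotic manipulators, where $x_g=(g,0)$.

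\section{Examples}\label{sec:ex}
Both examples use $\dot x=g-x$, $x_g=g$, $V=(x-g)^2$, $\nu=0$, $\epsilon_2=1$, and the single affine constraint $2-x+x_g\ge0$. Any smooth $\Gamma\le4$ satisfies (\ref{thr}).

\subsection{Example: The Initial Condition}
Take $\Gamma\equiv4$, $g(0)=0$ and $x(0)=2.1$. Then $V=4.41<\Gamma+\epsilon_2$, so the printed initial condition holds. The constraint is nevertheless violated at $t=0$.

\subsection{Example: A Convex Constraint without Convergence to $\bar r$}
Take $\Gamma(g)=2+2\cos g$, $x(0)=g(0)=0$ and $\bar r=2\pi$. The initial condition holds with either sign of $\epsilon_2$, and $\Gamma(\bar r)=4\ge\epsilon_2$. The printed theorem therefore predicts $g(t)\to2\pi$. By part b), however, $g(t)$ stays in $[0,2\pi/3]$. On this range $l=l_0$, so the solution is classical, and by part c) it satisfies $g(t)\to2\pi/3$.

\section{Conclusions}
Under the initial condition (\ref{init}), the safety of the E-RG reduces to the differential inequality (\ref{key1}). Its convergence reduces to the length estimate (\ref{key2}), and the limit is $r^*$ whenever (\ref{path}) holds. Both arguments use the feedforward and limiting terms only through (P1) and (P2). For this reason, when the feedforward term is locally bounded, the same proof covers the generalized solutions of the discontinuous closed loop.

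\end{document}
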